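\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\title{Censored Semi-Bandits: The Cost of Learning the Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study censored semi-bandits, in which a learner repeatedly divides a budget
among $K$ arms and an arm causes no loss when its share reaches an unknown,
arm-dependent threshold. Let $\gamma$ be the budget per arm that an optimal
allocation leaves unused. Known algorithms pay either a multiple of
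$\log(1/\gamma)\log T$ or a multiple of $1/\gamma$ to learn the thresholds. We
give an algorithm whose regret depends on $\gamma$ only through an additive term
$O(K\log(1/\gamma))$ and which needs no lower bound on the mean losses. We prove
that this term is optimal up to an absolute constant as $\gamma\to0$. We also
determine the exact asymptotic regret. On almost every instance, a second
algorithm, given only $K$ and the budget, attains the best coefficient of
$\log T$ available to a learner that knows all the thresholds.
\end{abstract}

\section{Introduction}

A park service that spreads its rangers over several sites learns about poaching
only where deterrence fails. After a quiet day at a site, it cannot tell whether
the patrol was large enough or whether no poacher came. Finding the smallest
sufficient patrol therefore takes repeated trials, and the rangers used in these
trials are missed elsewhere. \citet{V19} formalized this situation as the
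\emph{Censored Semi-Bandits} (CSB) problem.

Their main result for arm-dependent thresholds (Theorem~2 of their paper)
assumes that the learner knows the horizon $T$, a lower bound $\epsilon>0$ on all
mean losses, and the margin $\gamma$. The algorithm locates every threshold by
binary search and then runs Thompson Sampling. With budget $Q$ and largest gap
$\nabla_m$, the search contributes about
\begin{equation}\label{eq:old}
\frac{K\,\nabla_m}{\max\{1,\lfloor Q\rfloor\}\,\log(1/(1-\epsilon))}\;
\log_2(1/\gamma)\,\log T
\end{equation}
to the regret bound. Thus both $\gamma$ and $\epsilon$ enter the coefficient of
$\log T$. We improve this result in three ways.

\begin{itemize}
\item \textbf{Finite time.} Algorithm CSB-EL has regret
$O\big(K\log(1/\gamma)+(K+\log T)(K+\sum_i1/\Delta_i)\big)$, where $\Delta_i$ are
the per-arm gaps (Theorem~\ref{thm:upper}). The bound is free of $\epsilon$, and
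mean losses may be zero.
\item \textbf{Lower bound.} The term $K\log(1/\gamma)$ is necessary even when
the means are known (Theorem~\ref{thm:lower}). If the margin is unknown,
logarithmic regret forces a term polynomial in $1/\gamma$, and such a term
suffices (Corollaries~\ref{cor:free} and~\ref{cor:tight}).
\item \textbf{Exact asymptotics.} Algorithm CSB-AO needs none of $T$, $\epsilon$
and $\gamma$. On almost every instance, its regret divided by $\log T$ converges
to the optimal constant for known thresholds (Theorem~\ref{thm:asym}).
\end{itemize}

The main idea in CSB-EL is to test thresholds only inside allocations that may
still be optimal. The tests are chosen so that the regret of a round is at most
a constant times the total mean loss of the tested arms. The search on an arm
advances at a rate proportional to its mean loss, so each step of the search
costs constant regret, however rarely the arm produces a loss.

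\paragraph{Related Work:}
The closest work is the extended version of \citet{V19} by the same authors
\citep{V21}. For known $T$ and $\epsilon$ it retains the binary search, and it
uses the analysis of \citet{P20} to improve the term for learning the means to
$O(K\log^2(K')\log T/\nabla_{\min})$. Here $K'$ is the largest number of arms in
a feasible allocation and $\nabla_{\min}$ is the smallest gap. It also dispenses
with $T$ and $\epsilon$ by switching to a linear search. A linear search with
step $\gamma$ must see about $\theta_i/\gamma$ losses before it reaches a
threshold $\theta_i$. \citet{LR26} study a reward version with integer
thresholds; their search cost is linear in the thresholds and is multiplied by
$\log T$ over the smallest success probability. \citet{B25} treat known response
curves, and show that unknown step functions can force linear regret when no
margin is assumed. \citet{M26} consider random thresholds from a smooth
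parametric family. We know of no earlier lower bound in terms of $\gamma$, and of
no asymptotically optimal algorithm for unknown arm-dependent thresholds.

Several of our tools are borrowed. The single-arm search combines doubling search
\citep{BY76} with the random-walk view of noisy search \citep{F94}; search under
one-sided noise also appears in pricing \citep{CCP19}. Elimination with an
optimal design \citep{KW60} is standard for linear bandits
\citep[Chapter~22]{LS20}, and designs were used for semi-bandits by \citet{W21}.
The asymptotic constant is that of \citet{GL97}, which \citet{C15} specialized to
semi-bandits. CSB-AO follows the test-then-explore scheme of \citet{C17}, with a
mixture martingale in the style of \citet{R70}. In those bandit problems the
action set is known, whereas here it has to be learned from censored feedback.

\section{Problem Setting}\label{sec:setting}

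We use the model of \citet{V19}. The learner knows the number of arms $K$ and the
budget $Q>0$. Arm $i\in[K]$ has an unknown mean $\mu_i\in[0,1]$ and an unknown
threshold $\theta_i\in(0,1]$. In round $t$ the learner chooses
$a_t\in[0,1]^K$ with $\sum_ia_{t,i}\le Q$. For each arm it then observes and
suffers the loss $X_{t,i}\one{a_{t,i}<\theta_i}$. The variables
$X_{t,i}\sim\mathrm{Bernoulli}(\mu_i)$ are independent over rounds and arms.

For a vector $v$ write $v(S)=\sum_{i\in S}v_i$, and let $S^c=[K]\setminus S$. Arm
$i$ is \emph{protected} in round $t$ if $a_{t,i}\ge\theta_i$. The set $P_t$ of
protected arms belongs to $\cF=\{S\subseteq[K]:\theta(S)\le Q\}$. The gaps and
the regret are
\[
\Delta_S=\max_{S'\in\cF}\mu(S')-\mu(S),\qquad
\Delta_i=\min\{\Delta_S:S\in\cF,\ i\notin S,\ \Delta_S>0\},\qquad
\Reg_T=\sum_{t=1}^T\Delta_{P_t},
\]
with $\min\emptyset=\infty$. Let $S^\star$ be an optimal set with the smallest
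value of $\theta(S^\star)$.

\begin{defi}
The \emph{margin} of an instance is $\gamma^\star=(Q-\theta(S^\star))/K$.
\end{defi}

This is the quantity denoted $\gamma$ by \citet{V19}. Logarithms are natural
unless a base is shown. The proofs of the lemmas, theorems and corollaries are in
the supplementary material.

\section{Finite-Time Regret}\label{sec:finite}

Fix $0<\gamma\le\min\{1,\gamma^\star\}$. Giving an arm the integer \emph{level}
$z$ means allocating $\min\{1,z\gamma\}$ to it. This protects arm $i$ exactly
when $z\ge h_i:=\lceil\theta_i/\gamma\rceil$. Levels that sum to at most
$q:=\lfloor Q/\gamma\rfloor$ respect the budget. Since
$\gamma h(S^\star)\le\theta(S^\star)+K\gamma\le Q$, we have $h(S^\star)\le q$.

\subsection{Algorithm: CSB-EL}

Set
\[
\beta=K+\log T,\qquad b=12\beta,\qquad J=\lceil3\beta\rceil+1,\qquad
\varepsilon_k=\sqrt{\beta/2^k}.
\]
An arm starts \emph{dormant}, may become \emph{active}, and may then become
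\emph{settled}. It carries a lower bound $\ell_i$ on $h_i$ and a step
$\delta_i$, and we put $u_i=\ell_i+\lfloor\delta_i\rfloor$. On activation it
receives a rough estimate $w_i$ of $\mu_i$, which is never changed. We write
$A(S)$ for the settled arms of $S$ and $B(S)$ for its active arms.

To \emph{test} an active arm $i$ at a level $z\in[\ell_i,u_i]$, give it level $z$
for one round and update it as follows.
\begin{itemize}
\item If it shows a loss, set $\ell_i\leftarrow z+1$ and double $\delta_i$.
\item Otherwise, halve $\delta_i$ with probability $w_i/8$. If now
$\delta_i=2^{-J}$, the arm becomes settled.
\end{itemize}
To \emph{hold} a set of settled arms is to give each of them its level $\ell_i$.
Arms that are neither tested nor held receive nothing. The algorithm keeps a
family $\cC$ of \emph{candidates} and deletes a candidate $S$ as soon as
$\ell(S)>q$. If $\cC$ ever becomes empty, it allocates nothing from then on.

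\medskip\hrule\smallskip
\noindent\textbf{CSB-EL}\quad Input: $K,Q,T,\gamma$
\smallskip\hrule\smallskip
\noindent Make all arms dormant with $\ell_i=\delta_i=1$. Set
$\cC=\{S:|S|\le q\}$ and $\eta_0=K$. Run epochs $k=1,2,\dots$ until $T$ rounds
have been played. Let $Z_k$ be the set of dormant arms at the start of epoch $k$.
\begin{enumerate}
\item \textbf{Threshold Search Phase.} While
$W:=\max_{S\in\cC}w(B(S))>\eta_{k-1}/4$, play one round as follows.
\begin{enumerate}
\item If some candidate contains an active arm $i$ with $w_i\ge W/3$, let $S$
minimize $\ell(S)$ among the candidates containing $i$. Hold $A(S)$ and test $i$
at level $\min\{u_i,\ q-\ell(S\setminus\{i\})\}$.
\item Otherwise let $S$ attain $W$. Choose $B'\subseteq B(S)$ with
$u(B')\le\ell(B(S))$ and $w(B')\ge W/3$. Hold $A(S)$ and test each $i\in B'$ at
level $u_i$.
\end{enumerate}
\item \textbf{Elimination Phase.} Let $\cD=\{A(S)^c:S\in\cC\}$ and
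$I_k=\bigcup\cD$. If $I_k=\emptyset$, hold all arms until the end. Otherwise:
\begin{enumerate}
\item Take the weights $x_D$ of Lemma~\ref{lem:design}. For each $D\in\cD$, hold
$D^c$ for $\lceil2^kx_D\rceil$ rounds. For $i\in I_k$, let $\hat\mu_i$ be the
average loss of arm $i$ over those of these rounds in which it was not held.
\item Delete every candidate $S$ with
$\hat\mu(S^c)>\min_{D\in\cD}\hat\mu(D)+2\varepsilon_k$.
\item Set $\eta_k=\eta_{k-1}/4+2\hat\mu(Z_k)+6\varepsilon_k$.
\end{enumerate}
\item \textbf{Activation.} Let $t$ be the number of rounds played so far, and
$c_i$ the number of losses shown by arm $i$ in them. Activate every dormant arm
with $c_i\ge b$, and set $w_i=2c_i/t$.
\end{enumerate}
\hrule\medskip

\paragraph{Threshold Search Phase:}
A candidate fits the budget at the levels $\ell_i$, but it may not fit at the
levels $u_i$. Step 1(b) handles this by testing a third of its active weight.
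When one arm carries much of that weight, Step 1(a) offers this arm the most room
that any candidate can spare. A loss in a test below $u_i$ makes little progress
in the search, but it removes the arm from every candidate.

\begin{lem}\label{lem:tests}
At all times $\ell_i\le h_i$ for every arm. In each round of Step 1 the required
choices exist, the levels sum to at most $q$, and the tested arms have total
weight $w$ at least $W/3$. After arm $i$ shows a loss in a test at a level below
$u_i$, no candidate contains $i$.
\end{lem}

\paragraph{Elimination Phase:}
Holding $A(S)$ reveals the losses of all arms in $S^c$. The value of a candidate
can therefore be estimated before we know whether it is feasible. The rounds are
divided according to the following form of the Kiefer--Wolfowitz design.

\begin{lem}\label{lem:design}
Let $\cD$ be a family of subsets of $[K]$ with union $I\neq\emptyset$. There are
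weights $x_D\ge0$, at most $|I|$ of them nonzero, such that
$v_i=\sum_{D\ni i}x_D$ satisfies $\sum_{i\in D}1/v_i\le1$ for all $D\in\cD$.
Moreover $\sum_{D\in\cD'}x_D\le|\bigcup\cD'|$ for every $\cD'\subseteq\cD$, with
equality for $\cD'=\cD$.
\end{lem}

\subsubsection{Regret Upper Bound}

We call each of the following events a \emph{failure}.
\begin{itemize}
\item[(F1)] In Step 3, a dormant arm has $c_i\ge\max\{b,2t\mu_i\}$, or has both
$t\mu_i\ge2b$ and $c_i\le t\mu_i/2$.
\item[(F2)] An arm becomes settled with $\ell_i<h_i$.
\item[(F3)] After Step 2(a) of epoch $k$, some subset $D$ of a member of $\cD$
has $|\hat\mu(D)-\mu(D)|>\varepsilon_k$.
\end{itemize}
The \emph{stopped run} ends at the first failure or after round $T$, whichever
comes first.

\begin{lem}\label{lem:fail}
A failure occurs with probability at most $1/T$. Until a failure occurs, active
arms satisfy $\mu_i\le w_i\le4\mu_i$, and an arm left dormant by Step 3 at time
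$t$ satisfies $t\mu_i\le2b$.
\end{lem}

\begin{lem}\label{lem:search}
In the stopped run, every arm $i$ satisfies
$\E\sum_tw_i\one{i\text{ is tested in round }t}=O(\log(1/\gamma)+\beta)$, with an
absolute implied constant.
\end{lem}

\begin{lem}\label{lem:inv}
Throughout epoch $k$ of the stopped run, $S^\star\in\cC$, and every $S\in\cC$
satisfies $\mu(S^\star)-\mu(S\setminus Z_k)\le\eta_{k-1}$. If the epoch ends
without a failure, then $\eta_k\le\eta_{k-1}/4+2\mu(Z_k)+8\varepsilon_k$.
\end{lem}

These lemmas give our main finite-time result.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every
instance, every $T\ge1$ and every $0<\gamma\le\min\{1,\gamma^\star\}$, CSB-EL
satisfies
\[
\E[\Reg_T]\le C\left(K\log\frac1\gamma+K\beta+
\min\Big\{\beta\sum_{i=1}^K\frac1{\Delta_i},\ \sqrt{K\beta T}\Big\}\right),
\qquad\beta=K+\log T.
\]
\end{thm}

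The first two terms replace \eqref{eq:old}. The last term is the cost of learning
the means. Its coefficient of $\log T$ has no factor depending on the size of a
superarm, whereas this factor is linear in \citet{V19} and a squared logarithm in
\citet{V21}. The bound of \citet{V19} also has an additive term exponential in
the number of unprotected arms, which is absent here. Restarting CSB-EL removes
the inputs $T$ and $\gamma$.

\begin{cor}\label{cor:free}
For each $p\ge1$ there is a policy that uses only $K$, $Q$ and $p$, and that
satisfies, for every instance with $\gamma^\star>0$ and every $T$,
\[
\E[\Reg_T]\le C'(K+\log T)\Big(pK+\sum_{i=1}^K\frac1{\Delta_i}\Big)
+2K(\gamma^\star)^{-1/p},
\]
where $C'$ is an absolute constant.
\end{cor}

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
Let $K\ge6$ and $Q=1$. There is a mean vector $\mu$ with the following property.
For every $0<\gamma\le2^{-8K}$, every $T$, and every policy, which may know
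$\mu$, $\gamma$ and $T$, at least one of these statements holds:
\begin{itemize}
\item[(i)] $\E[\Reg_T]\ge K\log(1/\gamma)/1024$ on an instance with means $\mu$
and margin at least $2^{-K}/(4K)$;
\item[(ii)] $\E[\Reg_T]\ge2^{-K-1}T$ on an instance with means $\mu$ and margin
$\gamma$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:tight}
Fix $K\ge6$ and $Q=1$.
\begin{itemize}
\item[(a)] Let $T=\lceil2^KK\log(1/\gamma)\rceil$. For all small enough $\gamma$,
the minimax regret over instances with margin at least $\gamma$ lies between two
absolute constants times $K\log(1/\gamma)$.
\item[(b)] Suppose that for some $p\ge1$ and $C_0$, a single policy satisfies
$\E[\Reg_T]\le pK\log T+C_0$ for all $T$ on all instances of the kind described
in (i). Then for all small enough $\gamma$ there are an instance with margin
$\gamma$ and a time $T$ at which its regret is at least
$2^{-K-2}\gamma^{-1/(2048p)}$.
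\end{itemize}
\end{cor}

Part (a) shows that the first term of Theorem~\ref{thm:upper} is tight in both
$K$ and $\gamma$. Part (b) shows that the power of the margin in
Corollary~\ref{cor:free} cannot be replaced by a logarithm.

\section{Asymptotically Optimal Regret}\label{sec:asym}

\begin{defi}
An instance is \emph{regular} if $\mu\in(0,1)^K$, the $2^K$ sums $\mu(S)$ are
distinct, and $\theta(S)\ne Q$ for all $S$. A policy is \emph{consistent} for
$(\theta,Q)$ if $\E[\Reg_T]=o(T^\alpha)$ for all $\alpha>0$ on every regular
instance with these thresholds and this budget.
\end{defi}

For each $Q$, Lebesgue-almost every instance is regular. Let $d$ be the Bernoulli
Kullback--Leibler divergence. For a family $\cG$ of sets, $S\in\cG$,
$N\in[0,\infty)^K$ and $\nu\in[0,1]^K$, define
\begin{align*}
\Lambda(S,\cG)&=\{\lambda\in[0,1]^K:\lambda(S')\ge\lambda(S)\text{ for some }
S'\in\cG\text{ with }S'\not\subseteq S\},\\
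G(N;\nu,\Lambda)&=\inf_{\lambda\in\Lambda}\sum_iN_i\,d(\nu_i,\lambda_i),
\end{align*}
with $0\cdot\infty=0$ and $\inf\emptyset=\infty$. Protecting each set $S$ for
$x_S$ rounds yields $o_i(x)=\sum_{S\not\ni i}x_S$ observations of arm $i$. With
$\Lambda^\star=\Lambda(S^\star,\cF)$, the Graves--Lai constant of the problem
with known thresholds is
\[
c^\star=\inf\Big\{\sum_{S\in\cF}x_S\Delta_S:\ x\in[0,\infty)^{\cF},\
G(o(x);\mu,\Lambda^\star)\ge1\Big\}.
\]
On a regular instance $\Lambda^\star$ is compact and does not contain $\mu$. A
large weight on $S=\emptyset$ then meets the constraint, so $c^\star<\infty$.

\subsection{Algorithm: CSB-AO}

Let $l_i$ be the largest allocation at which arm $i$ has shown a loss, with
$l_i=0$ initially. Since $l_i<\theta_i$, the family $\cG=\{S:l(S)<Q\}$ always
contains $\cF$. To \emph{play} $S\in\cG$ is to allocate
$\min\{1,\,l_i+(Q-l(S))/|S|\}$ to each $i\in S$ and nothing to the other arms.

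Exploration takes place in batches. An outcome of arm $i$ is \emph{recorded} when
the arm receives nothing in a round of a batch. Let $N_i$ and $\hat\mu_i$ be the
number and the average of its recorded outcomes. Let $\hat S$ maximize
$\hat\mu(S)$ over $\cG$, and put $\hat\Lambda=\Lambda(\hat S,\cG)$ and
$f(t)=\log t+2\log\log(t+2)$.

\medskip\hrule\smallskip
\noindent\textbf{CSB-AO}\quad Input: $K,Q$
\smallskip\hrule\smallskip
\noindent For $s=1,2,\dots$:
\begin{enumerate}
\item \textbf{Exploration Phase} (batch $s$).
\begin{enumerate}
\item Allocate nothing for $s$ rounds.
\item For each arm $i$, spend one round allocating $\min\{Q,V\}$ to arm $i$
alone, where $V$ is a fresh uniform variable on $[0,1]$.
\item Call $x\in[0,s]^{\cG}$ \emph{admissible} if $G(o(x);\nu,\hat\Lambda)\ge1$
for all $\nu\in[0,1]^K$ with $\|\nu-\hat\mu\|_\infty\le2s^{-1/4}$. Choose an
admissible $x^s$ that minimizes $\sum_Sx_S(\hat\mu(\hat S)-\hat\mu(S))$ to within
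$1/s$, or $x^s=0$ if there is none. Play each $S$ for $\lceil s^2x^s_S\rceil$
rounds, using the values of $l$ from the start of this step.
\end{enumerate}
\item \textbf{Exploitation Phase.} Play $\hat S$ in each round $t$ as long as
\begin{equation}\label{eq:test}
G(N;\hat\mu,\hat\Lambda)\ge f(t)+\sum_i\log(N_i+1).
\end{equation}
Leave this phase also after any round in which an arm of the played set shows a
loss.
\end{enumerate}
\hrule\medskip

The algorithm never has to certify that an allocation is sufficient, and this
certification is the source of the factor $\log T$ in \eqref{eq:old}. An
insufficient allocation is tolerated until it causes a loss, and that loss
triggers new probes in Step 1(b).

\subsubsection{Regret Bounds}

\begin{thm}\label{thm:asym}
On every regular instance, CSB-AO satisfies
\[
\lim_{T\to\infty}\frac{\E[\Reg_T]}{\log T}=c^\star .
\]
On the same instance, every policy that is consistent for $(\theta,Q)$, even one
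that knows $\theta$, satisfies $\liminf_T\E[\Reg_T]/\log T\ge c^\star$.
\end{thm}

The lower bound is the classical Graves--Lai bound, which we prove for
completeness. The new statement is that it is attained with unknown thresholds.

It also shows that the term $\sum_i\log T/\Delta_i$ in Theorem~\ref{thm:upper}
cannot be improved in general. Take $K\ge2$, all $\theta_i=1$, $Q=K-1/2$, and
regular means $\mu_1<\dots<\mu_K$ in $[1/4,3/4]$. For $i\ge2$, lowering $\mu_i$
to $\mu_1$ gives a point of $\Lambda^\star$, so the constraint forces
$o_i(x)\ge1/d(\mu_i,\mu_1)\ge3/(16(\mu_i-\mu_1)^2)$. Also
$\Delta_S\ge\sum_{i\notin S}(\mu_i-\mu_1)$, $\Delta_i=\mu_i-\mu_1$ for $i\ge2$,
and $\Delta_1\ge\Delta_2$. Hence $c^\star\ge\frac3{32}\sum_i1/\Delta_i$.

\section{Conclusion and Future Extensions}

A known margin $\gamma$ enters the regret of censored semi-bandits only through
an additive term of order $K\log(1/\gamma)$, and this order is optimal. On almost
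every instance, unknown thresholds do not change the optimal coefficient of
$\log T$.

Our results concern regret and not running time. Both algorithms enumerate subsets
of arms, and we leave open whether a knapsack oracle suffices. The finite-time
and asymptotic guarantees come from different algorithms, and it would be useful
to have both at once. Finally, Theorem~\ref{thm:lower} uses means and margins
that are exponentially small in $K$, so the sharp dependence on $K$ for larger
margins remains open.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs related to Section~\ref{sec:finite}}

In this section $O(\cdot)$ hides absolute constants only.

\subsection{Proof of Lemma~\ref{lem:tests}}
\begin{proof}
Initially $\ell_i=1\le h_i$. A loss at level $z$ implies $h_i\ge z+1$, so
$\ell_i\le h_i$ is preserved.

Consider Step 1(a). As $\ell(S)\le q$, the test level $z$ lies in $[\ell_i,u_i]$.
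The levels sum to $\ell(A(S))+z\le q$. If $z<u_i$, then
$z=q-\ell(S\setminus\{i\})$. After a loss at this level, the choice of $S$ shows
that every candidate $S'\ni i$ has
\[
\ell(S')=\ell(S'\setminus\{i\})+z+1\ge\ell(S\setminus\{i\})+z+1=q+1,
\]
so it is deleted. Tests below $u_i$ occur only in Step 1(a), which proves the
last claim.

A loss at level $u_i$ raises $\ell_i$ by $\lfloor\delta_i\rfloor+1>\delta_i$ and
raises $\delta_i$ by $\delta_i$. Hence every arm that still lies in a candidate
has $\delta_i\le\ell_i$, and so $u_i\le2\ell_i$.

In Step 1(b), list the arms of $B=B(S)$ in any order. Let $i$ be the first arm at
which the partial sum of $\ell$ exceeds $\ell(B)/2$, and let $B_1$ and $B_2$ be
the arms before and after it. Then $\ell(B_j)\le\ell(B)/2$, so
$u(B_j)\le\ell(B)$ for $j=1,2$. Since Step 1(a) does not apply, $w_i<W/3$. One of
$B_1,B_2$ therefore has weight at least $W/3$ and can serve as $B'$. The levels
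sum to at most $\ell(A(S))+\ell(B)\le q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}
\begin{proof}
Maximize $\sum_{i\in I}\log v_i-\sum_Dx_D$ over $x\ge0$. The objective is upper
semicontinuous and tends to $-\infty$ as $\|x\|\to\infty$, so a maximizer exists,
and it has $v_i>0$ on $I$. The first-order conditions give
$\sum_{i\in D}1/v_i\le1$, with equality when $x_D>0$. By Carath\'eodory's theorem
for cones, the same $v$ is a nonnegative combination of the indicator vectors of
at most $|I|$ sets in the support of $x$. Use these weights. Equality still holds
on their support, so
\[
\sum_{D\in\cD'}x_D=\sum_{D\in\cD'}x_D\sum_{i\in D}\frac1{v_i}
=\sum_{i\in\bigcup\cD'}\frac1{v_i}\sum_{D\in\cD':\,i\in D}x_D
\le\Big|\bigcup\cD'\Big|,
\]
with equality for $\cD'=\cD$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fail}}
\begin{proof}
Suppose (F1) does not occur at a Step 3. Then every dormant arm has
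$t\mu_i\le2\max\{b,c_i\}$. If $c_i<b$, this gives $t\mu_i\le2b$. If $c_i\ge b$,
it gives $w_i\ge\mu_i$; in that case also $c_i<2t\mu_i$, so $w_i\le4\mu_i$. It
remains to bound the probability that the first failure is of each type.

\emph{(F1).} A dormant arm has never received resources, so
$c_i=\sum_{s\le t}X_{s,i}$. For fixed $i$ and $t$, the multiplicative Chernoff
bounds give the two events probability at most $e^{-b/6}$ and $e^{-b/4}$. The
total over $i$ and $t$ is at most $2KTe^{-2\beta}$.

\emph{(F2).} Fix $i$ and a round $t$ after which $\delta_i=1/2$. Follow the
process $1/\delta_i$ from then until $\delta_i=1$, or $\ell_i=h_i$, or the
stopped run ends. In this period every test of $i$ is at level $u_i=\ell_i<h_i$.
It halves $1/\delta_i$ with probability $\mu_i$ and doubles it with probability
at most $w_i/8\le\mu_i/2$. The process is thus a nonnegative supermartingale
started at $2$. It reaches $2^J$ with probability at most
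$2^{1-J}\le e^{-2\beta}$. If arm $i$ settles with $\ell_i<h_i$, then this happens
for the last round $t$ in which $\delta_i$ moved from $1$ to $1/2$, because
$\ell_i$ never decreases. The total over $i$ and $t$ is at most $KTe^{-2\beta}$.

\emph{(F3).} Given the past, the schedule of Step 2(a) is fixed, and it observes
arm $i$ some number $n_i\ge2^kv_i$ of times. Every subset $D$ of a member of
$\cD$ has $\sum_{i\in D}1/n_i\le2^{-k}$. By independence and Hoeffding's
inequality, its error exceeds $\varepsilon_k$ with probability at most
$2\exp(-2\varepsilon_k^22^k)=2e^{-2\beta}$. There are at most $2^K$ sets and $T$
completed epochs.

The three bounds sum to at most $(3K+2^{K+1})e^{-2K}/T\le1/T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}
\begin{proof}
We drop the index $i$ and put $H=\lceil1/\gamma\rceil\ge h$. Call a test
\emph{high} if its level is at least $h$, and \emph{low} otherwise. In the
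stopped run, let $n_+$ and $n_-$ count the halvings in high and low tests, and
let $U$ count the losses in tests. By Lemma~\ref{lem:tests}, a loss at a level
below $u$ ends all testing of the arm.

Before any such loss, consider the potential $\phi=h-\ell+\delta$. It starts at
$h$ and satisfies $\phi\ge\delta\ge2^{-J}$. A loss at level $u$ changes it by
$\delta-\lfloor\delta\rfloor-1<0$, and a halving lowers it by $\delta/2$. In a
high test $h\le\ell+\delta$, so $\phi\le2\delta$ and a halving multiplies $\phi$
by at most $3/4$. Therefore
\[
n_+\le\bar n:=\log_{4/3}(2^JH).
\]
The step starts at $1$, doubles at each loss, and satisfies $\delta\le\phi\le H$.
Allowing for one final loss below $u$, we get
\[
U\le n_++n_-+\log_2H+1 .
\]
Let $Y=\sum_t(w/8)\one{\text{low test in round }t}$. A low test gives a loss with
conditional probability $\mu\ge w/4$ and a halving with conditional probability
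at most $w/8$. Hence $\E n_-\le\E Y\le\E U/2$. All counts are at most $T$, so we
may rearrange to obtain $\E U\le2(\bar n+\log_2H+1)$. A high test gives a halving
with conditional probability exactly $w/8$. Thus
\[
\E\sum_t\frac w8\one{\text{test in round }t}=\E n_++\E Y
\le2\bar n+\log_2H+1=O(\log(1/\gamma)+\beta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inv}}
\begin{proof}
Since $\ell(S^\star)\le h(S^\star)\le q$, the set $S^\star$ is a candidate
initially and can be deleted only in Step 2(b). The inequality holds in epoch $1$
because $\eta_0=K$. Assume the claims hold at the start of epoch $k$, and that no
failure has occurred when Step 2(b) is reached.

For $D\in\cD$, the arms of $D^c$ are settled and lie in a candidate, so
$h(D^c)=\ell(D^c)\le q$. Hence $D^c\in\cF$ and $\mu((S^\star)^c)\le\mu(D)$. Also
$S^c\subseteq A(S)^c\in\cD$ for every candidate $S$. Thus
$\hat\mu((S^\star)^c)\le\hat\mu(D)+2\varepsilon_k$, and $S^\star$ survives.

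The search phase ended with $\mu(B(S^\star))\le w(B(S^\star))\le\eta_{k-1}/4$.
Comparing a surviving set $S$ with $D=A(S^\star)^c$ gives
\[
\mu(S^c)\le\mu(A(S^\star)^c)+4\varepsilon_k
\le\mu((S^\star)^c)+\eta_{k-1}/4+\mu(Z_k)+4\varepsilon_k .
\]
As $Z_{k+1}\subseteq Z_k$, it follows that
\[
\mu(S^\star)-\mu(S\setminus Z_{k+1})\le\eta_{k-1}/4+2\mu(Z_k)+4\varepsilon_k .
\]
The set $Z_k$ lies in every member of $\cD$, so
$|\hat\mu(Z_k)-\mu(Z_k)|\le\varepsilon_k$. The right side above is therefore at
most $\eta_k$, and $\eta_k\le\eta_{k-1}/4+2\mu(Z_k)+8\varepsilon_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By Lemma~\ref{lem:fail}, the rounds after a failure contribute at most $K$ in
expectation. We now consider the stopped run, in which every held arm is
protected. If some $I_k$ is empty, the remaining rounds have no regret.

\emph{Search rounds.} A search round of epoch $k$ holds $A(S)$ for a candidate
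$S$. By Lemmas~\ref{lem:fail} and~\ref{lem:inv}, its regret is at most
\[
\mu(S^\star)-\mu(A(S))\le\eta_{k-1}+w(B(S))\le5W .
\]
By Lemma~\ref{lem:tests}, this is at most $15$ times the total weight of the
tested arms. Summing Lemma~\ref{lem:search} over the arms bounds the expected
regret of all search rounds by $O(K\log(1/\gamma)+K\beta)$.

\emph{Elimination rounds.} Below, $k\ge0$ ranges over the indices for which epoch
$k+1$ is reached. Put
\[
y_k=4^{-k}K+2\sum_{j=1}^k4^{j-k}\mu(Z_j).
\]
Unrolling the recursion of Lemma~\ref{lem:inv}, and using $8/(1-\sqrt2/4)<13$,
gives $\eta_k\le13\varepsilon_k+y_k$. An elimination round of epoch $k+1$ holds
$A(S)$ for a candidate with $w(B(S))\le\eta_k/4$. Its regret $g$ thus satisfies
$g\le\frac54\eta_k\le17\varepsilon_k+2y_k$. So $g\le4y_k$ or
$g\le34\varepsilon_k$, and we treat the two cases in turn.

\emph{Rounds with $g\le4y_k$.} Let $m_k=2^k|I_k|$ and $m_0=K$. By
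Lemma~\ref{lem:design}, the schedule of Step 2(a) in epoch $k$ has between $m_k$
and $2m_k$ rounds. Candidates are only deleted and settled arms stay settled, so
the sets $I_k$ decrease and $m_{k+1}\le2m_k$. These rounds therefore cost at most
\[
16\sum_km_ky_k\le16\Big(2K^2+4\sum_{j\ge1}m_j\mu(Z_j)\Big),
\]
where $j$ ranges over completed epochs. Fix an arm $i$, and let $j$ be the last
of these epochs with $i\in Z_j$. If $j=1$, then $m_1\mu_i\le2K\le6b$. Otherwise
let $t$ be the time at which epoch $j-1$ ended. Then $m_1+\dots+m_j\le3t$, and
$t\mu_i\le2b$ by Lemma~\ref{lem:fail}. Hence $\sum_jm_j\mu(Z_j)\le6bK$, and the
cost is $O(K\beta)$.

\emph{Rounds with $0<g\le34\varepsilon_k$.} In such a round the unprotected set
is exactly some $D\in\cD$, and every $i\in D$ has $\Delta_i\le34\varepsilon_k$.
Apply Lemma~\ref{lem:design} to the family $\cD'$ of these sets $D$. Epoch $k+1$
has at most $2^{k+1}|\{i:\Delta_i\le34\varepsilon_k\}|+K$ such rounds. Since
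$2^k\varepsilon_k=\beta/\varepsilon_k$, their total cost is at most
\[
68\sum_i\ \sum_{k:\,34\varepsilon_k\ge\Delta_i}\frac\beta{\varepsilon_k}
+34K\sum_k\varepsilon_k
=O\Big(\beta\sum_i\frac1{\Delta_i}+K\sqrt\beta\Big).
\]
The same cost is also at most
$\sum_k34\varepsilon_k\min\{T,2^{k+2}K\}=O(\sqrt{K\beta T})$, as one sees by
splitting the sum at $2^k=T/K$. Adding all contributions proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}
\begin{proof}
For $j=0,1,\dots$, run a fresh copy of CSB-EL for $T_j=2^{K2^j}$ rounds with
$\gamma=T_j^{-p}$. The blocks with $T_j<(\gamma^\star)^{-1/p}$ have total length
at most $2(\gamma^\star)^{-1/p}$, and a round costs at most $K$.
Theorem~\ref{thm:upper} applies to every other block, and bounds its regret by
$O(K2^j(pK+\sum_i1/\Delta_i))$. This bound also covers a partly completed block,
because gaps are nonnegative. If block $j\ge1$ has started by time $T$, then
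$T>T_{j-1}$, so $K2^j\le2\log_2T$. Summing the geometric series finishes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $n=\lfloor K/3\rfloor$, $s_j=8^{-j}$, $\omega=K\gamma$,
$M=\lceil\gamma^{-1/2}\rceil$ and $L=\log(1/\gamma)$. Then $s_n\ge2^{-K}$, and the
assumption on $\gamma$ gives $\omega\le s_n/12$ and $2\omega(M-1)\le s_n/3$.

\emph{The instances.} For $j\in[n]$, choose $v_j$ in the grid
$V_j=\{s_j/3+2\omega r:r=0,\dots,M-1\}\subseteq[s_j/3,2s_j/3]$. The \emph{base
instance} $v$ has $n$ groups of three arms:
\[
\begin{array}{c|ccc}
\text{arm}&(j,0)&(j,1)&(j,2)\\\hline
\text{mean}&1-2s_j&s_j&s_j\\
\text{threshold}&1-s_j&v_j+\omega&s_j-v_j
\end{array}
\]
Any remaining arms have mean $0$ and threshold $1$. Call $(j,0)$ \emph{heavy} and
the other two arms of the group \emph{light}. The light thresholds of group $j$
are at least $s_j/4$. A whole group has total mean $1$ and needs budget
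$1+\omega$.

A feasible set has at most one heavy arm. If it has none, its total mean is at
most $2/7$. If it contains $(k,0)$, then it contains no light arm of a group
$j<k$ and at most one light arm of group $k$. Its total mean is then at most
$1-s_k+2\sum_{j>k}s_j$. This is at most $1-5s_k/7$ for $k<n$, and it equals
$1-s_n$ for $k=n$. So $\{(n,0),(n,2)\}$ is optimal, with total mean $1-s_n$, and
the margin is at least $s_n/(4K)$.

\emph{The cost of probing.} A round \emph{probes} group $j$ if one of its light
arms receives at least $s_j/4$. No heavy arm $(k,0)$ with $k>j$ is protected in
such a round. If $j<n$, its regret is therefore at least
$5s_j/7-s_n\ge4s_j/7$. Apply this to the smallest probed index, and use
$\sum_{j'\ge j}s_{j'}\le8s_j/7$. If $N_j$ is the number of rounds up to $T$ that
probe group $j$, then on every base instance
\begin{equation}\label{eq:probe}
\Reg_T\ge\frac12\sum_{j<n}s_jN_j .
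\end{equation}

\emph{Few probes rarely find the threshold.} A round \emph{hits} group $j$ if arm
$(j,1)$ receives an amount in $[v_j-\omega,v_j+\omega)$. Every hit is a probe.
Let $n_j=\lfloor L/(16s_j)\rfloor$. Fix the coordinates of $v$ other than $v_j$,
and let $E_{v_j}$ be the event that one of the first $n_j$ probes of group $j$ up
to time $T$ is a hit.

Let $\PP_0$ be the law of the interaction when the light arms of group $j$ are
never protected, whatever they receive, and all other arms are unchanged. It does
not depend on $v_j$. The intervals for different $v_j\in V_j$ are disjoint, so
$\sum_{v_j}\PP_0(E_{v_j})\le n_j$.

Let $\PP_v$ be the law under the base instance. In a round that does not probe
group $j$, the feedback has the same conditional law under $\PP_v$ and $\PP_0$.
In a probing round, the likelihood ratio is at most $(1-s_j)^{-2}\le e^{4s_j}$.
Stop at the $n_j$-th probe or at time $T$, whichever comes first. This gives
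$\PP_v(E_{v_j})\le e^{4s_jn_j}\PP_0(E_{v_j})\le\gamma^{-1/4}\PP_0(E_{v_j})$, and so
\[
\frac1M\sum_{v_j\in V_j}\PP_v(E_{v_j})\le n_j\gamma^{1/4}
\le\frac{(2^K\gamma^{1/8})(L\gamma^{1/8})}{16}\le\frac14 ,
\]
because $2^K\gamma^{1/8}\le1$ and $L\gamma^{1/8}\le8/e$. Let $\bar\PP$ be the law
when $v$ is uniform on $\prod_jV_j$. We have shown that
\begin{equation}\label{eq:hit}
\bar\PP(\text{group $j$ is hit by time }T)\le\tfrac14+\bar\PP(N_j>n_j).
\end{equation}

\emph{The two cases.} Suppose $\bar\PP(N_j>n_j)\ge1/4$ for all $j<n$. By
\eqref{eq:probe}, the average regret over the base instances is at least
$(n-1)L/128$. Since $n-1\ge K/8$ for $K\ge6$, statement (i) holds.

Otherwise \eqref{eq:hit} gives a group $j$ and a base instance $v$ on which, with
probability at least $1/2$, group $j$ is not hit by time $T$. Lower the threshold
of arm $(j,1)$ to $v_j-\omega$. Group $j$ is now feasible, with total mean $1$.
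It leaves budget $\omega$, which is too little for any further arm. The earlier
bounds still apply to all other feasible sets. So group $j$ is the unique optimal
set, and the margin is $\omega/K=\gamma$.

Run the policy on both instances with the same randomness. The two runs agree
until the first hit. If there is no hit, every protected set is feasible in the
base instance and has total mean at most $1-s_n$. The expected regret on the new
instance is thus at least $s_nT/2$, which gives (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}
\begin{proof}
(a) Both kinds of instance in Theorem~\ref{thm:lower} have margin at least
$\gamma$. For the stated $T$, both lower bounds are at least
$K\log(1/\gamma)/1024$. For fixed $K$, the terms $K\beta$ and $\sqrt{K\beta T}$
of Theorem~\ref{thm:upper} are $o(\log(1/\gamma))$ as $\gamma\to0$, which gives
the upper bound.

(b) Take $T=\lfloor\gamma^{-1/(2048p)}\rfloor$. For small $\gamma$ we have
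$pK\log T+C_0<K\log(1/\gamma)/1024$. Statement (i) is then false, so (ii) holds.
\end{proof}

\section{Proofs related to Section~\ref{sec:asym}}

The function $G(N;\nu,\Lambda)$ is nondecreasing, positively homogeneous and
superadditive in $N$. It is lower semicontinuous in $\nu$, because $d$ is jointly
lower semicontinuous and the sets $\Lambda$ we use are compact.

\subsection{Proof of Theorem~\ref{thm:asym}: upper bound}
\begin{proof}
Fix a regular instance and $\xi>0$. Here $O(\cdot)$ may depend on the instance
and on $\xi$, but not on $T$. We draw in advance, independently, the sequence of
recorded outcomes of each arm, and the variable $V$ and the outcome of each probe
in Step 1(b). This does not change the law of the run.

\emph{Learning the feasible sets.} Let $\rho=\min_S|\theta(S)-Q|>0$. Call arm $i$
\emph{resolved} if $l_i\ge\min\{Q,\theta_i-\rho/K\}$. If $\theta_i\le\rho/K$, it
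is resolved from the start. Otherwise a probe resolves it when
$V\in[\theta_i-\rho/K,\theta_i)$ and the outcome is $1$, which has probability
$\mu_i\rho/K$.

Suppose all arms are resolved. If $S\notin\cF$, then either some $i\in S$ has
$l_i\ge Q$, or $l(S)\ge\theta(S)-\rho\ge Q$. Hence $\cG=\cF$. If $S\in\cF$, then
$Q-l(S)\ge\rho$, and $l_i\ge\theta_i-\rho/K$ for all $i\in S$. Hence playing $S$
protects exactly $S$.

Let $\sigma$ be the least positive integer with two properties. Every arm not
resolved from the start has a probe of the above kind in a batch before batch
$\sigma$. For all $i$ and all $n\ge\sigma$, the average of the first $n$ recorded
outcomes of arm $i$ is within $n^{-1/4}$ of $\mu_i$. The waiting times for the
probes are geometric, and Hoeffding's inequality bounds the probability of a
deviation at $n$ by $2Ke^{-2\sqrt n}$. So $\E\sigma^4<\infty$. For
$s\ge\sigma$, from Step 1(c) of batch $s$ onward we have $N_i\ge s$ for all $i$,
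and therefore
\begin{equation}\label{eq:close}
\|\hat\mu-\mu\|_\infty\le s^{-1/4}.
\end{equation}

\emph{The cost of one batch.} By homogeneity there is $x^\circ$ with
$G(o(x^\circ);\mu,\Lambda^\star)>1$ and
$\sum_Sx^\circ_S\Delta_S\le c^\star+\xi$. Choose a deterministic integer
$s_0\ge\max\{1/\xi,\max_Sx^\circ_S\}$ so large that every $\nu\in[0,1]^K$ with
$\|\nu-\mu\|_\infty\le3s_0^{-1/4}$ satisfies
\[
G(o(x^\circ);\nu,\Lambda^\star)\ge1
\quad\text{and}\quad
\frac{\Delta_S}{1+\xi}\le\nu(S^\star)-\nu(S)\le(1+\xi)\Delta_S
\ \text{ for all }S\in\cF.
\]
This is possible by lower semicontinuity and because the optimal set is unique.
Put $\tau=\max\{s_0,\sigma\}$. From Step 1(c) of batch $\tau$ onward,
$\hat S=S^\star$ and $\hat\Lambda=\Lambda^\star$. In every batch $s\ge\tau$, the
vector $x^\circ$ is admissible. Hence $x^s$ is admissible and
\[
\sum_Sx^s_S\Delta_S\le c_\xi:=(1+\xi)^2(c^\star+2\xi).
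\]
Such a batch has regret at most $c_\xi s^2+K(s+K+2^K)$. Every batch $s$ has
$O(s^3)$ rounds, so the batches before $\tau$ cost $O(\tau^4)$.

\emph{The number of batches.} Let $s+1$ be the last batch started by time $T$,
and suppose $s\ge\tau$. Played sets are protected from batch $\tau$ onward, so
batch $s+1$ started because \eqref{eq:test} failed. By \eqref{eq:close}, for each
$j\in[\tau,s]$ the estimate $\hat\mu$ at that moment is within $2j^{-1/4}$ of the
estimate used to choose $x^j$. Admissibility gives
$G(o(x^j);\hat\mu,\Lambda^\star)\ge1$. Since $N\ge\sum_{j=\tau}^sj^2o(x^j)$
coordinatewise, superadditivity gives
$G(N;\hat\mu,\Lambda^\star)\ge(s^3-\tau^3)/3$. As $N_i=O(s^4)$, the failure of
\eqref{eq:test} implies
\[
s^3/3\le f(T)+\tau^3/3+O(\log(s+2)).
\]
This inequality also holds when $s<\tau$. The total regret of the batches is
therefore at most
\[
O(\tau^4)+c_\xi s^3/3+O(s^2+1)\le(c_\xi+\xi)f(T)+O(\tau^4).
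\]

\emph{Exploitation rounds.} Let $k_i=N_i\hat\mu_i$ be the number of recorded
losses of arm $i$ before round $t$, and define
\[
M_t=\prod_{i=1}^K\frac{\int_0^1\lambda^{k_i}(1-\lambda)^{N_i-k_i}\,d\lambda}
{\mu_i^{k_i}(1-\mu_i)^{N_i-k_i}} .
\]
Whether an outcome is recorded is decided before it is seen. So $M_t$ is a
mixture of likelihood-ratio martingales, and $\E M_t=1$. The $i$-th integral
equals $1/\big((N_i+1)\binom{N_i}{k_i}\big)$, which is at least
$\hat\mu_i^{k_i}(1-\hat\mu_i)^{N_i-k_i}/(N_i+1)$. Markov's inequality gives
\[
\PP\Big(\sum_iN_id(\hat\mu_i,\mu_i)\ge f(t)+\sum_i\log(N_i+1)\Big)\le e^{-f(t)}.
\]
These probabilities are summable, so the rounds in which this event occurs cost
$O(1)$ in expectation.

In any other exploitation round, \eqref{eq:test} implies $\mu\notin\hat\Lambda$.
Since $S^\star\in\cG$, either $S^\star\subseteq\hat S$ or
$\mu(S^\star)<\mu(\hat S)$. In both cases $\mu(S^\star)\le\mu(\hat S)$. The regret
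of the round is then at most $\mu(\hat S\setminus P_t)$, which is the conditional
expectation of the number of losses on $\hat S$. An exploitation round with such
a loss ends its phase, and none occurs once batch $\tau$ has started. There are
thus at most $K\tau$ such losses, and these rounds cost at most $K\,\E\tau$ in
expectation.

Altogether $\E[\Reg_T]\le(c_\xi+\xi)f(T)+O(1)$. Divide by $\log T$, let
$T\to\infty$, and then let $\xi\to0$. This gives
$\limsup_T\E[\Reg_T]/\log T\le c^\star$. In particular CSB-AO is consistent, so
the lower bound below shows that the limit exists and equals $c^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}: lower bound}
\begin{proof}
Let $T_S$ count the rounds $t\le T$ with $P_t=S$. We may assume that the lower
limit is finite. Pass to a sequence of horizons that attains it and along which
$\E T_S/\log T\to x_S<\infty$ for each $S\neq S^\star$. The lower limit then
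equals $\sum_{S\ne S^\star}x_S\Delta_S$. For $i\in S^\star$, the number $o_i(x)$
does not involve $x_{S^\star}$. We claim that
\begin{equation}\label{eq:info}
\sum_{i\in S^\star}o_i(x)\,d(\mu_i,\lambda_i)\ge1
\quad\text{for all $\lambda\in\Lambda^\star$ that agree with $\mu$ outside $S^\star$.}
\end{equation}

First suppose that $(\lambda,\theta,Q)$ is regular and that $S^\star$ is not
optimal for it. By consistency, the event $E=\{T_{S^\star}\ge T/2\}$ has
$\PP_\mu(E)\to1$ and $\PP_\lambda(E)=o(T^{\alpha-1})$ for every $\alpha>0$. The
chain rule and the data-processing inequality for relative entropy give
\[
\sum_{i\in S^\star}\sum_{S\not\ni i}\E_\mu[T_S]\,d(\mu_i,\lambda_i)
\ge d(\PP_\mu(E),\PP_\lambda(E))\ge(1-o(1))\log T,
\]
which proves \eqref{eq:info} in this case.

A general $\lambda$ in \eqref{eq:info} has a set $S\in\cF$ with
$\mu(S\setminus S^\star)\ge\lambda(S^\star\setminus S)$ and
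$\mu(S\setminus S^\star)>0$. Multiplying its coordinates in $S^\star$ by a factor
slightly below $1$ makes the first inequality strict. A small generic
perturbation of the same coordinates then makes the instance regular: sets with
different intersections with $S^\star$ are separated by the perturbation, and
other pairs by the regularity of $\mu$. Since $d(\mu_i,\cdot)$ is continuous with
values in $[0,\infty]$, the claim follows by taking limits.

Now set $x_{S^\star}=m$ and let $g_m=G(o(x);\mu,\Lambda^\star)$, which is
nondecreasing in $m$. Suppose $g_m\le g<1$ for all $m$, and let
$\lambda^m\in\Lambda^\star$ attain $g_m$. For $i\notin S^\star$ we have
$o_i(x)\ge m$, so $\lambda^m_i\to\mu_i$. By compactness and lower semicontinuity,
a limit point of $(\lambda^m)$ contradicts \eqref{eq:info}.

Hence for every $g\in(0,1)$ there is an $m$ with $g_m>g$. For this $m$, the
vector $x/g$ satisfies the constraint that defines $c^\star$. Since
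$\Delta_{S^\star}=0$, we get $\sum_{S\ne S^\star}x_S\Delta_S\ge g\,c^\star$.
Letting $g\to1$ completes the proof.
\end{proof}

\end{document}
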